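# An Erdős–Rényi law for stationary points of smooth sample average approximations

Claude

*Autonomous unpublished manuscript*

**Abstract** Xu and Zhang (Math Program 119:371–401, 2009) showed that stationary points of a smoothed sample average approximation accumulate only at weak stationary points of the true problem, however fast the smoothing parameter $\epsilon_N$ tends to zero. We determine how far these limits can be from Clarke stationarity. Consider convolution smoothing of a 1-Lipschitz integrand on a compact convex subset of $\mathbb R^m$, and suppose that $c=\limsup N^{-1}\ln(1/\epsilon_N)$ is finite. We prove that the worst-case stationarity residual of a limit is exactly $\sqrt{1-e^{-2dc}}$. Here $d=m$ for general integrands, $d=(m-1)/2$ for differences of convex functions with integrable Lipschitz moduli, and $d=(m-1)/k$ for composite max integrands with $C^k$ inner functions. No smoothing with uniform error $O(\epsilon)$ does better. For $m\ge2$, Clarke stationarity is guaranteed in each of these classes if and only if $\ln(1/\epsilon_N)=o(N)$, except for $C^\infty$ inner functions, where the exact condition is $\ln(1/\epsilon_N)=O(N)$.

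**Keywords** Smoothing method · Sample average approximation · Clarke stationary points · Large deviations · Covering numbers

**Mathematics Subject Classification** 90C15 · 49J52 · 60F10

## 1 Introduction

This paper studies the stochastic program

$$\min\ F(x):=\mathbb E[f(x,\xi)]\quad\text{s.t. } x\in\mathcal X, \tag{1.1}$$

where $\mathcal X\subset\mathbb R^m$ is compact and convex, and $f(\cdot,\xi)$ is Lipschitz with an integrable modulus $\kappa(\xi)$. Xu and Zhang [12] replace $f$ by a smoothing $\hat f(x,\xi,\epsilon)$, draw an i.i.d. sample $\xi^1,\xi^2,\dots$, and solve the sample average approximation (SAA)

$$\min\ \hat F_N(x):=\frac1N\sum_{i=1}^N\hat f(x,\xi^i,\epsilon_N)\quad\text{s.t. } x\in\mathcal X, \tag{1.2}$$

with $0<\epsilon_N\to0$. For a gradient consistent smoothing, they prove that with probability one (w.p.1) an accumulation point of stationary points of (1.2) is *weakly stationary* [12, Theorem 4.4]. This means that $0\in\mathbb E[\partial_xf(x,\xi)]+\mathcal N_{\mathcal X}(x)$.

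Clarke stationarity for (1.1) is the vanishing of the residual

$$R(x):=\operatorname{dist}\big(0,\ \partial F(x)+\mathcal N_{\mathcal X}(x)\big).$$

The two notions agree for Clarke regular integrands. In general, every point can be weakly stationary while $F$ is a nonconstant linear function [11, Sect. 1].

The theorem of Xu and Zhang treats all sequences $\epsilon_N$ alike. Yet their definition of a smoothing requires Lipschitz continuity in $(x,\epsilon)$, which makes $\epsilon$ a length scale. We use this requirement in the uniform form

$$|\hat f(x,\xi,\epsilon)-f(x,\xi)|\le L\epsilon\qquad(x\in\mathcal X), \tag{1.3}$$

with a constant $L$. It is then meaningful to ask: *for a given sequence $\epsilon_N$, how large can $R$ be at an accumulation point?*

Earlier work covers the two extremes. Shapiro and Xu [9] prove a uniform law of large numbers for subdifferentials enlarged over balls of fixed radius. Tian and Royset [10] show that it fails at radius zero, and at radii below a sequence of order $4^{-N}$ up to logarithmic factors. They also show that local minimizers of the unsmoothed SAA can converge to a nonstationary point, even for a difference of convex functions. In [11] they rule out such behavior under a separability or a definability condition, which covers semialgebraic integrands. We assume neither condition. Smoothing of nonregular integrands at the level of the expectation is studied by Burke et al. [2].

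Our answer depends on the sequence only through

$$c:=\limsup_{N\to\infty}\frac{\ln(1/\epsilon_N)}{N},$$

and on the class of integrands only through an exponent $d$. The classes are defined precisely in Sect. 2.

| Class | Integrands | Exponent $d$ |
|---|---|---|
| $\mathcal L$ | Lipschitz | $m$ |
| $\mathcal D$ | differences of convex functions | $(m-1)/2$ |
| $\mathcal M_k$, $1\le k\le\infty$ | composite max, with $C^k$ inner functions | $(m-1)/k$ |

For convolution smoothing, $\kappa\equiv1$ and $c<\infty$, we show that w.p.1 every accumulation point satisfies

$$R(x^*)\le\sqrt{1-e^{-2dc}}. \tag{1.4}$$

In each class, no smaller number can replace the right-hand side, whichever smoothing satisfying (1.3) is used. We also obtain the corresponding exponential rate, and a local bound that needs only an integrable $\kappa$. The upper bounds are proved for convolution smoothing only. The lower bounds also cover the elementary smoothings of the max function in [12, Example 3.1].

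The mechanism is that of the Erdős–Rényi law [5]: among $e^{\lambda N}$ averages of length $N$, the extreme one reaches the level at which the Cramér rate equals $\lambda$. The main task is to find how many essentially different averages the gradient of (1.2) contains. The count $\epsilon^{-m}$ for $\mathcal L$ comes from a routine grid, but the two smaller counts need geometric arguments. Their exponents also occur in the work of Dudley [3] and Bronshtein [1] on the entropy of classes of smooth and convex sets. Our lower bound develops the idea of [10] of attaching independent random bits to bumps that accumulate at a point.

Section 2 fixes the setting. Section 3 bounds the covering numbers of smoothed gradients. Section 4 proves the convergence results and their sharpness, and Sect. 5 gives applications.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for a closed ball, and $p(z)=\max(z,0)$. The symbols $\partial$ and $F^\circ$ denote the Clarke generalized gradient and directional derivative, and $\mathcal N_{\mathcal X}$ is the normal cone. Gradients are taken in $x$. We put $\mathbb E_NZ=N^{-1}\sum_{i\le N}Z(\xi^i)$ and

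$$S_N:=\{x\in\mathcal X:\ 0\in\nabla\hat F_N(x)+\mathcal N_{\mathcal X}(x)\}.$$

An *accumulation point* is a limit of points $x_N\in S_N$ along a subsequence. All functions of $\xi$ are assumed measurable. The following assumption holds throughout.

**Assumption 2.1** The function $f(x,\cdot)$ is integrable and $f(\cdot,\xi)$ is locally Lipschitz. On a bounded open convex set $V\supset\mathcal X$, the Lipschitz modulus of $f(\cdot,\xi)$ is at most $\kappa(\xi)$, where $\mathbb E\kappa<\infty$.

**Definition 2.1** The class $\mathcal L$ consists of all such integrands.

An integrand belongs to $\mathcal D$ if $f=f_1-f_2$, where each $f_i(\cdot,\xi)$ is convex and $\kappa_1(\xi)$-Lipschitz on $V$, and $\mathbb E\kappa_1<\infty$.

It belongs to $\mathcal M_k$ if, for some finite $J$,

$$f(x,\xi)=h\big(x,p(g_1(x,\xi)),\dots,p(g_J(x,\xi)),\xi\big),$$

with $h(\cdot,\xi)\in C^1$ and $g_j(\cdot,\xi)\in C^k$.

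The exponent $d$ of each class is given in the table above, with $d=0$ for $\mathcal M_\infty$. No moment condition is placed on the derivatives of $h$ or $g_j$.

**Lemma 2.1** *The function $R$ is lower semicontinuous on $\mathcal X$. If $R(x)>\delta>0$, there is $z\in\mathcal X\setminus\{x\}$ such that $\nu=(z-x)/\|z-x\|$ satisfies $F^\circ(x;\nu)<-\delta$.*

*Proof* The first claim holds because $\partial F$ is bounded and both $\partial F$ and $\mathcal N_{\mathcal X}$ have closed graphs. Let $\nu$ range over the tangent vectors to $\mathcal X$ at $x$ of norm at most one. By the minimax theorem,

$$R(x)=\min_{v\in\partial F(x)}\max_\nu(-\nu^Tv)=\max_\nu\big(-F^\circ(x;\nu)\big).$$

The second claim follows because feasible directions are dense in the tangent cone. □

We also use Dudley's covering bound for Vapnik–Chervonenkis classes [4, Sect. 7].

**Lemma 2.2** *For every integer $q$ and every $\eta>0$ there is $n_0(q,\eta)$ with the following property. Let $\mathcal T$ be a subset of a vector space, of dimension at most $q$, of measurable functions on a probability space. Then $\{\mathbf 1\{T>0\}:T\in\mathcal T\}$ has an $\eta$-net in $L^1$ with at most $n_0(q,\eta)$ elements.*

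## 3 Smooth approximations

Fix a $C^\infty$ probability density $\varrho$ supported in $B(0,1)$. The *convolution smoothing* of $f$ (see [6]) is

$$\hat f(x,\xi,\epsilon):=\int f(x+\epsilon u,\xi)\varrho(u)\,du. \tag{3.1}$$

It is a gradient consistent smoothing in the sense of [12, Definition 3.1]. For small $\epsilon>0$ and $x$ near $\mathcal X$, we have $|\hat f-f|\le\kappa\epsilon$ and

$$\nabla\hat f=\int\nabla f(x+\epsilon u,\xi)\varrho(u)\,du,\qquad \mathbb E\nabla\hat f=\int\nabla F(x+\epsilon u)\varrho(u)\,du, \tag{3.2}$$

$$\|\nabla\hat f\|\le\kappa(\xi),\qquad\|\nabla^2\hat f\|\le C_0\kappa(\xi)/\epsilon. \tag{3.3}$$

Here $C_0$ depends only on $\varrho$.

For a unit vector $\nu$, put $Z_x(\xi):=\nu^T\nabla\hat f(x,\xi,\epsilon)$. Let $n(\epsilon,\eta)$ be the least number of sets in a partition of $\mathcal X$ such that $\mathbb E|Z_x-Z_y|\le\eta$ whenever $x$ and $y$ lie in the same set.

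**Theorem 3.1** *Use the smoothing (3.1), and fix $\nu$ and $\eta>0$. As $\epsilon\downarrow0$:*

(a) *$n(\epsilon,\eta)=O(\epsilon^{-m})$ if $f\in\mathcal L$;*

(b) *$n(\epsilon,\eta)=O(\epsilon^{-(m-1)/2})$ if $f\in\mathcal D$;*

(c) *$n(\epsilon,\eta)=O(\epsilon^{-(m-1)/k}\ln(1/\epsilon))$ if $f\in\mathcal M_k$ and $k<\infty$.*

*Hence $\ln n(\epsilon,\eta)\le(d+o(1))\ln(1/\epsilon)$ in every class, including $\mathcal M_\infty$.*

*Proof* We may take $\eta$ small. It suffices to achieve $\mathbb E|Z_x-Z_y|\le C\eta$ with $C$ independent of $\eta$ and $\epsilon$. Part (a) follows from (3.3) with a grid of mesh $\eta\epsilon$.

*Part (b).* We remove one dimension by monotonicity and use Minty's parametrization [8] in the others. The map

$$T(x):=x+\mathbb E\big[\nabla\hat f_1(x,\xi,\epsilon)+\nabla\hat f_2(x,\xi,\epsilon)\big]$$

is continuous, and it is bounded near $\mathcal X$ uniformly in $\epsilon$. The function $t\mapsto\nu^TT(x+t\nu)-t$ is nondecreasing. So for each $x\in\mathcal X$ there is $y=x+t\nu$, with $0\le t\le\eta$, such that

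$$\nu^TT(y)\in\eta\mathbb Z,\qquad\nu^T(T(y)-T(x))\le\eta.$$

Both functions $\nu^T\nabla\hat f_i$ are nondecreasing along this segment. Therefore $\mathbb E|Z_x-Z_y|\le\eta$.

Let $\pi$ be the orthogonal projection onto $\nu^\perp$, and divide $\nu^\perp$ into grid cells of diameter at most $\eta\sqrt\epsilon$. Group the points $x$ by the value of $\nu^TT(y)$ and by the cell containing $\pi(y+T(y))$. There are $O(\epsilon^{-(m-1)/2})$ groups.

If $y$ and $y'$ arise from the same group, then $T(y)-T(y')\perp\nu$. The inequality $a^Tb\le\|a+b\|^2/4$ gives

$$(T(y)-T(y'))^T(y-y')\le\tfrac14\big\|\pi\big(y+T(y)-y'-T(y')\big)\big\|^2\le\eta^2\epsilon/4.$$

Put $w_i=\nabla\hat f_i(y,\xi,\epsilon)-\nabla\hat f_i(y',\xi,\epsilon)$ and $q_i=w_i^T(y-y')\ge0$. The last inequality shows that $\mathbb Eq_i\le\eta^2\epsilon/4$.

Now $w_i=A_i(y-y')$, where $A_i$ is an average of Hessians of $\hat f_i$. This matrix is positive semidefinite and has norm at most $C_0\kappa_1/\epsilon$. Thus $\|w_i\|^2\le C_0\kappa_1q_i/\epsilon$, and the Cauchy–Schwarz inequality gives

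$$\mathbb E|Z_y-Z_{y'}|\le\mathbb E\|w_1\|+\mathbb E\|w_2\|\le(C_0\mathbb E\kappa_1)^{1/2}\eta.$$

This proves (b).

*Part (c).* All cubes below are axis-parallel, and $3Q$ is the concentric triple of $Q$.

*Step 1: reduction to indicators.* For each $\xi$ and almost every $x$,

$$\nabla f=v_0+\sum_{j=1}^Jv_j\mathbf 1\{g_j>0\}.$$

The $v_j$ are continuous in $x$, and $v_j$ is a scalar multiple of $\nabla g_j$ for $j\ge1$. Let $W\subset V$ be a compact neighborhood of $\mathcal X$. For fixed $\xi$ and all sufficiently small $s>0$, the following hold on every cube of side $3s$ in $W$:

- all $\|v_j\|$ and $\|\nabla g_j\|$ are at most $1/s$;
- each $v_j$ has oscillation at most $\eta$;
- if $j\ge1$ and $\|v_j\|>\eta$ at the center, then one partial derivative of $g_j$ has absolute value at least $s$ throughout the cube.

The last property holds because $\nabla g_j$ does not vanish on the compact set $W\cap\{\|v_j\|\ge\eta\}$.

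Choose a deterministic $s$ for which these properties hold on a set $\Xi_0$ with $\mathbb E[\kappa;\xi\notin\Xi_0]\le\eta$. Take $s$ small enough that finitely many cubes $Q_0$ of side $s$, with $3Q_0\subset W$, cover $\mathcal X$. It suffices to treat one such cube, with center $x_0$. For $j\ge1$ define

$$\Xi_j:=\{\xi\in\Xi_0:\|v_j(x_0,\xi)\|>\eta\},\qquad\chi_j(x,\xi):=\mathbf 1_{\Xi_j}(\xi)\int\mathbf 1\{g_j(x+\epsilon u,\xi)>0\}\varrho(u)\,du.$$

Freezing the $v_j$ at $x_0$ in (3.2), we obtain, for $x,y\in Q_0$ and $\epsilon\le s$,

$$\mathbb E|Z_x-Z_y|\le(4J+4)\eta+s^{-1}\sum_{j=1}^J\mathbb E|\chi_j(x,\xi)-\chi_j(y,\xi)|. \tag{3.4}$$

Put $\eta'=s\eta$. We partition $Q_0$ so that each expectation on the right is at most $5\eta'$. For $\xi\in\Xi_j$ and any cube $Q'\subset3Q_0$ of side $\ell$, monotonicity of $g_j$ in one coordinate gives

$$\operatorname{vol}\{z\in Q':|g_j(z,\xi)|\le\alpha\}\le2\alpha\ell^{m-1}/s. \tag{3.5}$$

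*Step 2: subdivision.* Let $Q$ be a dyadic subcube of $Q_0$ of side $r$. Say that $\xi$ *cuts* $Q$ if, for some $j$, we have $\xi\in\Xi_j$ and $g_j(\cdot,\xi)$ has a zero in $3Q$. In that case $|g_j|\le3\sqrt m\,r/s$ on $Q$. By (3.5), each $\xi$ cuts $O(r^{1-m})$ cubes of side $r$, uniformly in $\xi$.

Call $Q$ *heavy* if it is cut with probability greater than $\eta'$. Taking expectations shows that there are $O(r^{1-m})$ heavy cubes of side $r$.

Starting from $Q_0$, subdivide heavy cubes until their side lies in $[\epsilon^{1/k},2\epsilon^{1/k})$. This leaves $O(\epsilon^{-(m-1)/k}\ln(1/\epsilon))$ cubes, each of side at least $\epsilon$.

If $\xi$ does not cut such a cube, then every $\chi_j(\cdot,\xi)$ is constant on it. So a cube that is not heavy needs no further splitting. It remains to split each of the smallest cubes into a bounded number of sets.

*Step 3: the smallest cubes.* Let $Q$ be one of them, and let $T_j(\cdot,\xi)$ be the Taylor polynomial of $g_j(\cdot,\xi)$ of degree $k$ at its center. On $3Q$ we have $|g_j-T_j|\le\epsilon\,\omega(\epsilon,\xi)$. By uniform continuity of the $k$th derivatives on $W$, we can take $\omega$ independent of $Q$, with $\omega(\epsilon,\xi)\to0$ for every $\xi$.

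Define $\tilde\chi_j$ like $\chi_j$, with $T_j$ in place of $g_j$. The two indicators differ only where $|g_j|\le\epsilon\omega$. Applying (3.5) to the cube of side $2\epsilon$ centered at $x\in Q$ gives

$$|\chi_j-\tilde\chi_j|\le\min(1,C_1\omega),$$

with $C_1$ independent of $Q$, $\xi$ and $\epsilon$. For small $\epsilon$, the expectation of this bound is at most $\eta'$.

The functions $T_j(z,\cdot)$, $z\in\mathbb R^m$, lie in the span of the Taylor coefficients, which has dimension at most $q=\binom{m+k}{k}$. Let $n_0=n_0(q,\eta')$. By Lemma 2.2, each $\tilde\chi_j(x,\cdot)$ is within $\eta'$ in $L^1$ of a convex combination of $n_0$ indicators that do not depend on $x$.

Group the points of $Q$ by rounding their $Jn_0$ weights down to multiples of $\eta'/n_0$. The number of groups is bounded independently of $Q$ and $\epsilon$. Within a group, $\mathbb E|\chi_j(x,\xi)-\chi_j(y,\xi)|\le5\eta'$ for every $j$. With (3.4), this proves (c). □

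## 4 Convergence of SAA stationary points

From now on, $Z_x$ is formed with $\epsilon=\epsilon_N$. Theorem 3.1 controls distances in the mean only. The next lemma transfers this control to the sample, at no cost in the exponent.

**Lemma 4.1** *Use the smoothing (3.1). Let $f$ belong to a class with exponent $d$, with $\kappa\equiv1$, and let $c<\infty$. Fix a unit vector $\nu$, a nonempty set $K\subset\mathcal X$, and numbers $\eta,A>0$. There are deterministic finite sets $K_N\subset K$ with*

$$\limsup_{N\to\infty}N^{-1}\ln|K_N|\le dc$$

*and the following property. For large $N$, with probability at least $1-e^{-AN}$, every $x\in K$ has a point $y\in K_N$ such that*

$$\mathbb E_N|Z_x-Z_y|\le2\eta\quad\text{and}\quad\mathbb E|Z_x-Z_y|\le2\eta.$$

*Proof* Let $K_N'\subset K$ be a net of mesh $\eta\epsilon_N/C_0$, with $|K_N'|\le e^{(mc+1)N}$ for large $N$. By (3.3), every $x\in K$ has a point $x'\in K_N'$ with $|Z_x-Z_{x'}|\le\eta$ for all $\xi$.

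Put $\theta=(A+mc+2)/\eta$ and $\eta'=\min(\eta,e^{-2\theta})$. Take a partition attaining $n(\epsilon_N,\eta')$, and form $K_N$ by choosing one point of $K$ from each set that meets $K$. Theorem 3.1 gives the bound on $|K_N|$.

Let $y\in K_N$ represent the set containing $x'\in K_N'$. The variable $Y=|Z_{x'}-Z_y|$ lies in $[0,2]$ and has mean at most $\eta'$. By convexity,

$$\mathbb Ee^{\theta Y}\le1+e^{2\theta}\eta'/2\le e.$$

Hence $\operatorname{Prob}\{\mathbb E_NY>\eta\}\le e^{N(1-\theta\eta)}$. A union bound over $K_N'$ completes the proof. □

Define $I(\delta):=-\frac12\ln(1-\delta^2)$ for $0<\delta<1$.

**Theorem 4.1** *Use the smoothing (3.1). Let $f$ belong to a class with exponent $d$, with $\kappa\equiv1$, and let $c<\infty$. If $0<\delta<1$ and $R\ge\delta$ on a compact set $K\subset\mathcal X$, then*

$$\limsup_{N\to\infty}\frac1N\ln\operatorname{Prob}\{S_N\cap K\ne\emptyset\}\le dc-I(\delta). \tag{4.1}$$

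*Moreover, w.p.1 every accumulation point $x^*$ satisfies $R(x^*)\le\sqrt{1-e^{-2dc}}$.*

*Proof* By continuity of $I$, we may assume that $R>\delta$ on $K$. Fix $\eta,A>0$ and $x_0\in K$, and take $z$ and $\nu$ from Lemma 2.1 at $x_0$.

By (3.2) and upper semicontinuity of $F^\circ$, there is a neighborhood $U$ of $x_0$ in $\mathcal X$ such that, for $x\in U$ and large $N$,

$$\mathbb EZ_x\le-\delta,\qquad\Big\|\nu-\frac{z-x}{\|z-x\|}\Big\|\le\eta.$$

If $x\in S_N\cap U$, then $(z-x)^T\nabla\hat F_N(x)\ge0$, and hence $\mathbb E_NZ_x\ge-\eta$. Apply Lemma 4.1 to $U$, obtaining finite sets $U_N\subset U$. Outside an event of probability at most $e^{-AN}$, the existence of such an $x$ forces $\mathbb E_NZ_y\ge-3\eta$ for some $y\in U_N$.

Choose $\theta$ with $\tanh\theta=\delta$. Since $|Z_y|\le1$, convexity gives, as in [7],

$$\mathbb Ee^{\theta Z_y}\le\cosh\theta-\delta\sinh\theta=\sqrt{1-\delta^2}.$$

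Consequently,

$$\operatorname{Prob}\{S_N\cap U\ne\emptyset\}\le e^{-AN}+|U_N|\,e^{N(3\theta\eta-I(\delta))}.$$

Finitely many such neighborhoods cover $K$. So the left-hand side of (4.1) is at most $\max\{-A,\ dc+3\theta\eta-I(\delta)\}$. Letting $A\to\infty$ and $\eta\to0$ proves (4.1).

The right-hand side of (4.1) is negative when $\delta>\delta^*:=\sqrt{1-e^{-2dc}}$. By lower semicontinuity, $\{R>\delta^*\}$ is covered by the interiors, relative to $\mathcal X$, of countably many compact sets on which $\inf R>\delta^*$. By the Borel–Cantelli lemma, w.p.1 each of these sets meets only finitely many $S_N$. □

The next bound allows an unbounded Lipschitz modulus and depends on the nonsmoothness at the limit itself. Put $\Delta(x,\xi):=\operatorname{diam}\partial_xf(x,\xi)$.

**Theorem 4.2** *Use the smoothing (3.1). Let $f$ belong to a class with exponent $d$, and let $c<\infty$. Then w.p.1 every accumulation point satisfies*

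$$R(x^*)^2\le\frac{dc}{2}\,\mathbb E_\xi\big[\Delta(x^*,\xi)^2\big], \tag{4.2}$$

*where the right-hand side is read as zero if $dc=0$.*

*Proof* Suppose first that $\kappa$ is bounded. By scaling, we may take $\kappa\equiv1$. Fix a unit vector $\nu$ and a ball $B(z,2r)\subset V$ such that $K=\mathcal X\cap B(z,r)$ is nonempty. Let $a(\xi)$ and $b(\xi)$ be the essential infimum and supremum of $\nu^T\nabla f(\cdot,\xi)$ on $B(z,2r)$. For large $N$, (3.2) gives $a\le Z_y\le b$ for all $y\in K$.

Round $a$ down and $b$ up to multiples $\bar a,\bar b$ of $\eta$, and put $\bar Z_y=\mathbb E[Z_y\mid\bar a,\bar b]$. The pair $(\bar a,\bar b)$ takes finitely many values and $|\bar Z_y|\le1$. The strong law of large numbers therefore gives

$$\sup_{y\in K}|(\mathbb E_N-\mathbb E)\bar Z_y|\to0\quad\text{w.p.1}.$$

Condition on the sampled values of $(\bar a,\bar b)$. The variables $(Z_y-\bar Z_y)(\xi^i)$ are then independent and centered, with ranges of length at most $(\bar b-\bar a)(\xi^i)$. Hoeffding's inequality [7, Theorem 2] yields

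$$\operatorname{Prob}\Big\{\mathbb E_N(Z_y-\bar Z_y)>\big[\tfrac12(dc+\eta)\,\mathbb E_N(\bar b-\bar a)^2\big]^{1/2}\Big\}\le e^{-(dc+\eta)N}.$$

Sum over the set $K_N$ of Lemma 4.1, apply the Borel–Cantelli lemma, and let $\eta\to0$ along a sequence. We obtain, w.p.1,

$$\limsup_{N\to\infty}\ \sup_{x\in K}(\mathbb E_N-\mathbb E)Z_x\le\big[\tfrac12dc\,\mathbb E(b-a)^2\big]^{1/2}. \tag{4.3}$$

For general $\kappa$, apply (4.3) to $f\mathbf 1\{\kappa\le M\}$, which belongs to the same class as $f$. By the strong law, the remaining part of $f$ adds at most $2\mathbb E[\kappa;\kappa>M]$ to the left-hand side. These bounds hold simultaneously, w.p.1, for all integers $M$, all rational $z$ and $r$, and a countable dense set of directions $\nu$.

Let $x_N\in S_N$ converge to $x^*$ along a subsequence. Passing to a further subsequence, we may assume that

$$\nabla\hat F_N(x_N)\to v,\qquad\mathbb E_\xi\nabla\hat f(x_N,\xi,\epsilon_N)\to w.$$

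Then $-v\in\mathcal N_{\mathcal X}(x^*)$, and $w\in\partial F(x^*)$ by (3.2). Hence $R(x^*)\le\|v-w\|$.

Shrink the balls to $x^*$, keeping $x^*$ in the interior of $B(z,r)$. Upper semicontinuity of $\partial_xf$ gives $\limsup(b-a)\le\Delta(x^*,\xi)$. Also $b-a\le2M$ for the truncated integrand. Thus

$$\nu^T(v-w)\le\big[\tfrac12dc\,\mathbb E_\xi[\Delta(x^*,\xi)^2;\kappa\le M]\big]^{1/2}+2\mathbb E[\kappa;\kappa>M].$$

Take the supremum over $\nu$ and let $M\to\infty$. □

We now show that Theorem 4.1 is sharp. A single integrand serves for all smoothings, and the spurious points are local minimizers of (1.2).

**Theorem 4.3** *Consider the class $\mathcal L$ with $m\ge1$, or one of the classes $\mathcal D$ and $\mathcal M_k$ $(1\le k\le\infty)$ with $m\ge2$. Let $0<\epsilon_N\to0$. Put $\lambda=dc$ if $c<\infty$, and $\lambda=\infty$ otherwise. Let $0<\delta<1$ and $I'>I(\delta)$.*

*There is an integrand in the class with $\kappa\equiv1$, $\mathcal X=[-1,1]^m$ and $F(x)=\delta x_1$, so that $R(0)=\delta$, for which every smoothing satisfying (1.3) has the following properties.*

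(a) *If $\lambda\ge I'$, then w.p.1 the origin is an accumulation point of local minimizers of (1.2).*

(b) *For every $r>0$,*

$$\limsup_{N\to\infty}\frac1N\ln\operatorname{Prob}\{S_N\cap B(0,r)\ne\emptyset\}\ge\min(0,\lambda-I').$$

*Proof* *Step 1: random signs.* For small $\sigma,\tau\in(0,1)$, put $\mu=(1+4\sigma)\delta<1$. Let $\zeta_0,\zeta_1,\dots$ be independent signs with mean $\mu$. They can all be realized as Borel functions of one uniform variable $\xi\in[0,1]$. By Cramér's theorem,

$$\operatorname{Prob}\{\mathbb E_N\zeta_l\le-\tau\}=e^{-N(I_0+o(1))},\qquad I_0=\frac{1-\tau}2\ln\frac{1-\tau}{1+\mu}+\frac{1+\tau}2\ln\frac{1+\tau}{1-\mu}. \tag{4.4}$$

Since $I_0\to I(\delta)$ as $\sigma,\tau\to0$, we can fix $\sigma$ and $\tau$ so that $I_0<I'$.

*Step 2: cells.* Take $k=1$ for $\mathcal L$ and $k=2$ for $\mathcal D$. Put $k_n=k$ if $k<\infty$, and $k_n=n$ otherwise. Write $x=(t,w)\in\mathbb R\times\mathbb R^{m-1}$.

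Let $\beta\ge0$ be a $C^\infty$ function with maximum one and compact support in $(0,1)^{m-1}$. When $m=1$, take $\beta=1$. Let $B_n\ge1$ bound the norms of its derivatives up to order $k_n$. For integers $N_2<N_3<\cdots$ to be chosen, set

$$H_n:=n\epsilon_{N_n},\qquad r_n:=(nB_nH_n/\sigma)^{1/k_n}.$$

At stage $n\ge2$, place $M_n$ cubes of side $r_n$ with disjoint interiors as follows.

- For $\mathcal L$, place $M_n=\lfloor2^{-n}/r_n\rfloor^m$ cubes in $[2^{-n},2^{1-n}]^m$.
- For the other classes, place $M_n=\lfloor2^{-n}/r_n\rfloor^{m-1}$ cubes in $[0,r_n]\times[2^{-n},2^{1-n}]^{m-1}$.

We have $\ln(2^{-n}/r_n)=k_n^{-1}\ln(1/\epsilon_{N_n})-C_n$, where $C_n$ does not depend on $N_n$. Choose the $N_n$ successively, and large enough, from a subsequence realizing $c$. This ensures that

$$r_n\le2^{-n},\qquad\liminf_{n\to\infty}N_n^{-1}\ln M_n\ge\lambda. \tag{4.5}$$

*Step 3: the integrand.* Enumerate all the cubes as $D_l=(t_l,w_l)+[0,r_n]^m$, $l\ge1$, where $n$ is the stage of $D_l$. Define

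$$\gamma_l(w):=H_n\beta\Big(\frac{w-w_l}{r_n}\Big),\qquad\psi_l(t,w):=p\big(\min\{t-t_l,\ \gamma_l(w)-\sigma(t-t_l)\}\big),$$

$$f(x,\xi):=\frac1{1+4\sigma}\Big[\zeta_0t+\sum_{l\ge1}(\zeta_l-\zeta_0)\psi_l(x)\Big].$$

The derivatives of $\gamma_l$ of orders $0,\dots,k_n$ have norm at most $\sigma/n$. Since $H_n/\sigma\le r_n$, the function $\psi_l$ vanishes outside the interior of $D_l$. Hence the series converges uniformly, and $F(x)=\delta t$.

Let $e_1$ be the first coordinate vector. Almost everywhere, the gradient of a partial sum in the brackets is one of

$$\zeta_0e_1,\qquad\zeta_le_1,\qquad\zeta_0e_1+(\zeta_l-\zeta_0)(-\sigma,\nabla\gamma_l).$$

Each has norm at most $1+4\sigma$, so $f(\cdot,\xi)$ is 1-Lipschitz.

For the classes other than $\mathcal L$, all $t_l$ are zero and the $\gamma_l$ have disjoint supports. The sum $\gamma(w,\xi):=\sum_{l:\,\zeta_l\ne\zeta_0}\gamma_l(w)$ therefore converges in $C^j$ for every finite $j\le k$. Checking the linear pieces in $t$ gives

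$$f(x,\xi)=\frac{\zeta_0}{1+4\sigma}\Big[t-2p(t)+2p\big((1+\sigma)t-\gamma\big)-2p(\sigma t-\gamma)\Big].$$

Thus $f\in\mathcal M_k$. When $k=2$, each argument $g$ of $p$ in this formula has $\|\nabla^2g\|\le1$. Then $p(g)+\frac12\|x\|^2$ is a maximum of two convex functions, and it is Lipschitz on $V$ uniformly in $\xi$. Hence $f\in\mathcal D$.

*Step 4: local minimizers.* Take $N=N_n$ and write $\bar\zeta_l=\mathbb E_N\zeta_l$. Let $A_n$ be the event that $\bar\zeta_0\ge0$ and that $\bar\zeta_l\le-\tau$ for some cube $D_l$ of stage $n$. On such a cube,

$$(1+4\sigma)\,\mathbb E_Nf(x,\cdot)=\bar\zeta_0t+(\bar\zeta_l-\bar\zeta_0)\psi_l(x).$$

On the boundary of $D_l$, the right-hand side is at least $\bar\zeta_0t_l$. At a point with $\gamma_l(w)=H_n$ and $t=t_l+H_n/(1+\sigma)$, it equals $\bar\zeta_0t_l+\bar\zeta_lH_n/(1+\sigma)$.

So the unsmoothed sample average has an interior value at least $\tau n\epsilon_N/10$ below all its boundary values. For $n>20L/\tau$, (1.3) forces $\hat F_N$ to attain its minimum over $D_l$ in the interior. On $A_n$, problem (1.2) therefore has a local minimizer in $[0,2^{1-n}]^m$.

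*Step 5: probabilities.* Let $q_n$ be the probability in (4.4) for $N=N_n$. By independence,

$$\operatorname{Prob}(A_n)=\operatorname{Prob}\{\bar\zeta_0\ge0\}\,\big(1-(1-q_n)^{M_n}\big).$$

The first factor is at least $1-e^{-\mu^2N_n/2}$. If $\lambda\ge I'>I_0$, then $M_nq_n$ grows at least exponentially in $N_n$, by (4.5). Hence $\sum_n\operatorname{Prob}(A_n^c)<\infty$, which proves (a).

In all cases, the second factor is at least $\frac12\min(1,M_nq_n)$. Together with (4.4) and (4.5), this proves (b). □

*Remark 4.1* For the classes and dimensions in Theorem 4.3, part (b) shows that the exponent in (4.1) is exact in the worst case whenever it is negative. Part (a) shows that none of the powers of $\epsilon$ in Theorem 3.1 can be improved. It also shows that the factor $\frac12$ in (4.2) is best possible, since $\Delta\le2$ in the examples and $1-e^{-2dc}\sim2dc$ as $c\to0$.

## 5 Applications

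### 5.1 Choice of the smoothing parameter

We can now say exactly when weak stationarity in [12, Theorem 4.4] improves to Clarke stationarity throughout a class.

**Proposition 5.1** *Use the smoothing (3.1), with $0<\epsilon_N\to0$.*

(a) *Let $c<\infty$. Over the problems with $\kappa\equiv1$ in a class with exponent $d$, the smallest almost sure upper bound for $R$ at accumulation points is $\sqrt{1-e^{-2dc}}$.*

(b) *Let $m\ge2$, and consider $\mathcal L$, $\mathcal D$, or $\mathcal M_k$ with $k<\infty$. All accumulation points are Clarke stationary w.p.1, for every problem in the class, if and only if $\ln(1/\epsilon_N)=o(N)$.*

(c) *For $m\ge2$ and the class $\mathcal M_\infty$, the same conclusion holds if and only if $\ln(1/\epsilon_N)=O(N)$.*

*Proof* The upper bound in (a) is Theorem 4.1. If $0<\delta<\sqrt{1-e^{-2dc}}$, then $d>0$ and $I(\delta)<dc$, so Theorem 4.3(a) applies with $I'=dc$.

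In (b) and (c), the stated condition means that $c<\infty$ and $dc=0$. Sufficiency is then Theorem 4.2. If the condition fails, then $\lambda>0$, and Theorem 4.3(a) applies for small $\delta$. □

For a geometric rule $\epsilon_N=q^N$, the worst-case residual is $\sqrt{1-q^{2d}}$. With $q=0.99$ and $m=11$, it is about $0.45$ for $\mathcal L$, $0.31$ for $\mathcal D$ and $0.14$ for $\mathcal M_{10}$. It is zero for $\mathcal M_\infty$.

### 5.2 Capped tail losses and inventory control

The conditional value-at-risk integrand in [12, Sect. 5.1] is Clarke regular. So is the inventory integrand in [12, Sect. 5.2] when the coefficient of its max term is positive. Natural variants of both models lose regularity. For these, Theorem 4.2 gives the following almost sure bounds under Assumption 2.1, convolution smoothing and $c<\infty$. We do not claim that they are sharp within these narrower models.

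First, let $g(\cdot,\xi)$ be a convex loss with an integrable Lipschitz modulus on $V$. Capping its excess over a threshold $\alpha$ at a level $b>0$ gives

$$f=p(g-\alpha)-p(g-\alpha-b)\in\mathcal D.$$

Every accumulation point satisfies

$$R(x^*)^2\le\tfrac14(m-1)c\,\mathbb E_\xi\big[\Delta(x^*,\xi)^2\big].$$

Second, the inventory integrand has the form $f=f_0+a\,p(g)$, where $f_0$ and $a$ are $C^1$ in the vector $x\in\mathbb R^m$ of all decisions. Here $g$ is demand minus order quantity, and $a$ is the selling price plus the shortage penalty minus the salvage value. If leftovers are sold at a random spot price, $a$ can take both signs.

Suppose that demand is $C^k$ in the decisions. Then $f\in\mathcal M_k$ and $\Delta\le|a|\,\|\nabla g\|\,\mathbf 1\{g=0\}$, so

$$R(x^*)^2\le\frac{(m-1)c}{2k}\,\mathbb E_\xi\big[a(x^*,\xi)^2\|\nabla g(x^*,\xi)\|^2;\ g(x^*,\xi)=0\big].$$

For $C^\infty$ demand, every geometric rule therefore yields Clarke stationary limits. This holds even when demand equals the order quantity with positive probability.

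## References

1. Bronshtein, E.M.: ε-entropy of convex sets and functions. Sib. Math. J. **17**, 393–398 (1976)
2. Burke, J.V., Chen, X., Sun, H.: The subdifferential of measurable composite max integrands and smoothing approximation. Math. Program. **181**, 229–264 (2020)
3. Dudley, R.M.: Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory **10**, 227–236 (1974)
4. Dudley, R.M.: Central limit theorems for empirical measures. Ann. Probab. **6**, 899–929 (1978)
5. Erdős, P., Rényi, A.: On a new law of large numbers. J. Anal. Math. **23**, 103–111 (1970)
6. Ermoliev, Y.M., Norkin, V.I., Wets, R.J.-B.: The minimization of semicontinuous functions: mollifier subgradients. SIAM J. Control Optim. **33**, 149–167 (1995)
7. Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Am. Stat. Assoc. **58**, 13–30 (1963)
8. Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341–346 (1962)
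9. Shapiro, A., Xu, H.: Uniform laws of large numbers for set-valued mappings and subdifferentials of random functions. J. Math. Anal. Appl. **325**, 1390–1399 (2007)
10. Tian, L., Royset, J.O.: Failure of uniform laws of large numbers for subdifferentials and beyond. arXiv:2511.16568 (2025)
11. Tian, L., Royset, J.O.: Lipschitzian SLLNs for random functions. arXiv:2607.20411 (2026)
12. Xu, H., Zhang, D.: Smooth sample average approximation of stationary points in nonsmooth stochastic optimization and applications. Math. Program. **119**, 371–401 (2009)
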